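# A Sharp Sampling Threshold for Constraint-Based Discovery of Macroeconomic State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall-Hoffarth (2022) uses conditional independence tests to sort the variables of a log-linear DSGE model into exogenous states, endogenous states and controls, assuming that every model period is observed. This paper determines how far that assumption can be relaxed. The model is stationary and Gaussian, with $p$ endogenous states and $q$ independent, positively autocorrelated exogenous states, and every control depends on some endogenous state. All variables are observed without error at points in time, the closest two of which are $h$ periods apart. For almost all parameter values, conditional independence identifies the endogenous states, up to linear equivalence, when $h\le\lceil p/q\rceil$. For larger $h$, every choice of endogenous states compatible with the model's static identities gives the same independence relationships, at all leads and lags and for all conditioning sets. The loss is specific to constraint tests: when $h$ is known, two covariance matrices still identify the states for almost all parameter values.

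> *"A causal analysis rooted at a slower time scale than the true causal time scale may both miss true interactions and add spurious ones."*
> – Tank, Fox and Shojaie, arXiv:1704.02519

**JEL**: C32; C52; E17
**Keywords**: Causal Discovery, Conditional Independence, DSGE, State Variable, Subsampling

## 1 Introduction

Whether consumption or inflation is a state variable is a substantive question about habits and price setting. Hall-Hoffarth (2022) proposes to answer such questions from data, by choosing the state-space model whose conditional independence relationships survive testing. The method takes one period of the model to be one period of the data. There is little reason, however, for households and firms to revise their decisions exactly as often as statistics are published (Christiano & Eichenbaum, 1987).

The particular tests of that paper fail when periods are skipped. One might hope to repair them with longer lags, with leads, or with other conditioning sets. I show that, under the assumptions of Section 3 and for almost all parameter values, a repair is possible exactly when

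$$q(h-1)<p.$$

Here $p$ and $q$ count the endogenous and exogenous states, and $h$ is the smallest gap between observations. The left side is the number of shocks that arrive unseen in that gap. Below this threshold I give a test on two dates which finds the states. From the threshold onwards, the entire list of independence relationships is the same for every candidate set of endogenous states. No constraint-based algorithm can then improve on guessing, even with infinite data. With one endogenous state this already happens at $h=2$.

The main work is in the impossibility result, which has to exclude every relationship that might distinguish two candidates. The usual appeal to faithfulness is unavailable, because most equations have no error term and the same coefficients recur in every period. I instead determine the independence relationships directly.

Section 2 reviews the model and related work. Section 3 states the assumptions, Section 4 gives the results, and Section 5 concludes. Proofs are in the appendices.

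## 2 Literature Review

### 2.1 DSGE Models

Hall-Hoffarth (2022) partitions $k$ observables $\mathbf w_t$ into controls $\mathbf y_t$, endogenous states $\mathbf x_t$ and exogenous states $\mathbf z_t$, with

$$\mathbf y_t=A\mathbf x_{t-1}+B\mathbf z_t,\qquad \mathbf x_t=C\mathbf x_{t-1}+D\mathbf z_t,\qquad \mathbf z_t=E\mathbf z_{t-1}+\boldsymbol\epsilon_t. \tag{1}$$

The shocks are i.i.d. $N(0,\Sigma)$, and $E$ and $\Sigma$ are diagonal. That paper argues that faithfulness and a minimum state variable criterion single out one partition. Its algorithm checks four conditions for each candidate. Two of them will be needed here:

- **(T1)** The variables outside $\mathbf z$ are pairwise independent given current $\mathbf z$ and lagged $\mathbf x$.
- **(T2)** The variables in $\mathbf z$ are pairwise independent given lagged $\mathbf z$.

### 2.2 Subsampled Data

The closest work on constraint-based discovery is that of Danks and Plis (2013) and Hyttinen et al. (2016), who ask which causal graphs are compatible with the graph seen at a slower rate. Liu et al. (2023) recover the summary graph at any sampling rate by adding proxy variable tests. They assume faithfulness and that every variable causes its own future, which controls do not. Gong et al. (2015) and Tank et al. (2019) obtain identification from non-Gaussian shocks. None of these results covers (1).

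In econometrics, the recovery of fast dynamics from the second moments of slow data has a long history. See Hansen and Sargent (1991), Anderson et al. (2016), Christensen et al. (2024) and Mlikota (2026). Proposition 1 below is in that tradition, and is included to show where the information about the states remains.

### 2.3 Faithfulness

Almost all linear models on a DAG are faithful when each variable has its own error and the edge coefficients vary freely (Spirtes et al., 2000). Both conditions fail in (1). Geiger et al. (1990) extend d-separation to variables that are functions of their parents. In (1), however, sufficiently many children also determine their parents. My proof expands minors of the covariance matrix by the Cauchy–Binet formula, as do Sullivant et al. (2010). The additional step is to rule out cancellation when coefficients are shared across periods.

## 3 Methodology

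### 3.1 Competing Models

Let $X$ and $Z$ be the sets of endogenous and exogenous states, of sizes $p,q\ge1$. Write $m=p+q$ and $\mathbf s_t=(\mathbf x_t,\mathbf z_t)$. I maintain three assumptions.

1. The process is stationary. $C$ is invertible with spectral radius below one, $E=\operatorname{diag}(\rho_l)$ with $0<\rho_l<1$, and $\Sigma=\operatorname{diag}(\sigma_l^2)$ with $\sigma_l>0$.
2. No row of $A$ is zero.
3. The data are $\mathbf w[n]=\mathbf w_{t_n}$, for a fixed increasing sequence of integers $(t_n)_{n\in\mathbb Z}$.

I call $t$ a *period* and $n$ a *date*. Let $h$ be the smallest gap $t_{n+1}-t_n$, and label time so that $t_0=0$ and $t_1=h$. The leading case is $t_n=nh$.

Eliminating $\mathbf x_{t-1}$ from (1) gives the *static identities*

$$\mathbf y_t=A_*\mathbf x_t+B_*\mathbf z_t,\qquad A_*=AC^{-1},\quad B_*=B-A_*D. \tag{2}$$

These are visible at any sampling rate, so I hold them fixed. Each observable is then a fixed row vector in $\mathbb R^m$ applied to $\mathbf s_t$, and the free parameters are $\theta=(C,D,E,\Sigma)$. Assumption 2 says that no variable outside $Z$ is a combination of exogenous states alone.

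**Definition 1** (Admissibility). A set $X'$ of $p$ variables outside $Z$ is *admissible* if the row vectors of $X'\cup Z$ form a basis of $\mathbb R^m$. Two admissible sets are *equivalent* if their row vectors have the same span.

Every admissible set serves as the endogenous states of its own family of models (1), with the same $Z$ and the same identities. Equivalent sets generate the same family of distributions, so they can never be told apart. For almost all $(A_*,B_*)$, any $m$ of the row vectors are independent. In that case all $\binom{k-q}{p}$ sets are admissible and no two are equivalent. I then say that the identities are in *general position*.

### 3.2 Independence Relationships

A *statement* $(a,b\mid S)$ consists of two dated observables and a finite set $S$ of dated observables. It *holds* if $\operatorname{Cov}(a,b\mid S)=0$. I allow $a=b$, in which case the statement says that $S$ determines $a$. Because the process is Gaussian, these statements also settle all conditional independence relationships between finite sets of variables.

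Write $Sa$ for $S$ with $a$ appended. The statement holds exactly when $\operatorname{Cov}(Sa,Sb)$ and $\operatorname{Cov}(S,S)$ have equal rank. Covariances are rational in $\theta$, so each rank is constant outside a null set. There are countably many statements, which justifies the following definition.

**Definition 2** (Generic Independence Relationships). $I(X)$ is the set of statements that hold for almost every $\theta$ when the endogenous states are $X$. For almost every $\theta$, no other statement holds.

A relationship that survives small perturbations of the parameters, as the stability assumption of Hall-Hoffarth (2022) requires, necessarily belongs to $I(X)$.

## 4 Results

### 4.1 The Threshold

**Theorem 1** (Sampling Threshold). *Under Assumptions 1–3:*

*(i) For every $h$, $I(X)$ determines $Z$ and $p$.*

*(ii) Suppose $h\le\lceil p/q\rceil$. For almost every $\theta$, an admissible $X'$ is equivalent to $X$ if and only if*

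$$\operatorname{Var}\big(\mathbf z[0]\ \big|\ \mathbf x'[0],\mathbf w[1]\big)\ \text{is nonsingular}. \tag{3}$$

*Hence $I(X)$ determines $X$ up to equivalence.*

*(iii) Suppose $h>\lceil p/q\rceil$. Then $I(X')=I(X)$ for every admissible $X'$.*

The condition $h\le\lceil p/q\rceil$ is the same as $q(h-1)<p$. When it holds, the unseen shocks cannot disturb every direction of the state space. Some combinations of today's variables can then be recovered exactly from the next observation. These are always combinations of endogenous states, and (3) asks whether the candidate spans them all. The test does not require knowledge of $h$.

Part (iii) rests on a description of $I(X)$. Given a statement, let $V_n\subseteq\mathbb R^m$ be the span of the members of $S$ dated $n$. Call date $n$ *saturated* if $V_n=\mathbb R^m$.

**Theorem 2** (Independence Beyond the Threshold). *Under Assumptions 1–3, let $h>\lceil p/q\rceil$. Let $a$ and $b$ have dates $n_a\le n_b$, and suppose that $S\cup\{a,b\}$ contains a variable outside $Z$ dated $n_b$ or later. Then $(a,b\mid S)\in I(X)$ if and only if $a\in V_{n_a}$, or $b\in V_{n_b}$, or some date in $[n_a,n_b]$ is saturated.*

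These conditions do not mention $X$. They express only the static identities and the Markov property of the whole vector $\mathbf w$. Appendix C reduces all remaining statements to Theorem 2 and to the known law of $\mathbf z$.

Persistence of the exogenous states is essential. If $E=0$, then $\mathbf x[1]$ is independent of $\mathbf z[0]$ given $\mathbf x[0]$ for every $h$. With positive persistence, $\mathbf z[0]$ predicts the unobserved exogenous states, and this relationship is lost.

### 4.2 Constraint Tests

**Corollary 1.** *Let $h>\lceil p/q\rceil$ and let the identities be in general position. Draw $X$ uniformly from the admissible sets and $\theta$ from any density. A procedure that is given $Z$, the identities, the observation times and the truth value of every statement finds $X$ with probability at most $1/\binom{k-q}{p}$.*

Table 1 evaluates the threshold for the three sets of dimensions in Hall-Hoffarth (2022). In each case, monthly decisions observed quarterly lie beyond it.

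| Dimensions taken from | $k$ | $p$ | $q$ | Largest $h$ permitting discovery | Indistinguishable candidates for larger $h$ |
|---|---|---|---|---|---|
| Baseline RBC | 9 | 1 | 2 | 1 | 7 |
| Baseline New Keynesian | 17 | 1 | 3 | 1 | 14 |
| Model selected for US data | 12 | 4 | 3 | 2 | 126 |

*Table 1: The entries refer to generic models of these dimensions, and not to the particular calibrations.*

The original conditions fail as soon as one period is skipped.

**Corollary 2.** *Suppose there is at least one control, and apply (T1) and (T2) to dates $0$ and $1$. For almost every $\theta$, the true partition violates (T1) whenever $h\ge2$. If $h>\lceil p/q\rceil$ and $m\ge3$, every partition violates (T1) or (T2).*

### 4.3 Alternative Approaches

Constraint tests use only whether a partial covariance is zero. The values of the covariances carry more information.

**Proposition 1.** *Suppose that $\operatorname{Var}(\mathbf s_t)$ is nonsingular and that the $m$ eigenvalues of $C$ and $E$ have distinct $h$-th powers, as holds for almost every $\theta$. Consider a second model satisfying Assumptions 1–3, with the same $Z$, identities and $h$, and with endogenous states $X'$. If it has the same $\operatorname{Var}(\mathbf w[0])$ and $\operatorname{Cov}(\mathbf w[1],\mathbf w[0])$, then $X'$ is equivalent to $X$.*

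Beyond the threshold, therefore, the full likelihood separates models which no collection of constraints can separate. This qualifies the priority that Hall-Hoffarth (2022) gives to constraints over scores. Slow sampling nevertheless has a cost for every method.

**Proposition 2.** *For almost every $\theta$ and every admissible $X'$, there are a model with endogenous states $X'$ and constants $c>0$ and $\gamma>1$, none depending on $h$, with the following property. For all large $h$, any test between the two models with both error probabilities at most $1/3$ needs at least $c\gamma^h$ observed dates.*

## 5 Conclusion

For generic models of the form (1), conditional independence reveals the endogenous states as long as fewer than $p$ shocks arrive unseen between some pair of observations. After that point it carries no information about which admissible variables they are, although it still reveals the exogenous states.

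The analysis covers point-in-time observations without measurement error. It does not cover time averages. Cross-equation restrictions may also place a particular DSGE model in the exceptional null set, although an agnostic procedure cannot rely on this. Finally, I have not determined whether general rank constraints on the autocovariances, such as tetrads, have the same threshold.

## Appendix A Preliminaries

**The test model.** Relabel $z_{l,t}$ as $e_j$, where $j=(t-1)q+l$, and call these variables *slots*. Let $g_d=\binom{d+p-1}{p-1}$ for $d\ge0$ and $g_d=0$ for $d<0$. For $0<\tau<1$ define

$$\xi_j=\sum_{d\ge0}\tau^dg_d\,e_{j-d},\qquad x_{i,t}=\xi_{tq-i+1}\quad(1\le i\le p).$$

Then $(1-\tau L)^p\xi_j=e_j$, where $L$ lags $j$. Let $\Phi$ be the companion matrix of this recursion. Its only eigenvalue is $\tau$, and the first unit vector $\iota$ is cyclic for it. The process $\mathbf x_t$ satisfies (1) with $C=\Phi^q$ and $D=[\Phi^{q-1}\iota,\dots,\iota]$.

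**Lemma 1.** *Let $K=[CD,\dots,C^{h-1}D]$, which is empty if $h=1$. In (a) and (b), $E=0$ is also allowed.*

*(a) $\operatorname{span}\mathbf w[0]\cap\operatorname{span}\mathbf w[1]=\{u^\top C^h\mathbf x[0]:u^\top K=0\}$.*

*(b) If $K$ has rank $p$, the vectors $\mathbf s[n]$ over any finite set of dates have nonsingular joint covariance.*

*(c) $K$ has rank $\min\{p,q(h-1)\}$ in the test model and for almost every $\theta$. Also, $\operatorname{Var}(\mathbf s_t)$ is nonsingular for almost every $\theta$.*

*Proof.* Iterating (1) gives

$$\mathbf x[1]=C^h\mathbf x[0]+D\mathbf z[1]+\sum_{j=1}^{h-1}C^jD\,\mathbf z_{h-j}. \tag{4}$$

The coordinates of $\mathbf z_1,\dots,\mathbf z_h$ are linearly independent modulo the span of all variables in periods $t\le0$. So $u^\top\mathbf x[1]+v^\top\mathbf z[1]$ lies in that span exactly when $u^\top K=0$ and $v=-D^\top u$. It then equals $u^\top C^h\mathbf x[0]$. This proves (a).

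If $K$ has rank $p$, the same argument applies to every gap, since gaps are at least $h$. It shows that no nontrivial combination of $\mathbf s[n]$ is spanned by earlier dates. This proves (b).

In the test model the columns of $K$ are $\Phi^i\iota$ for $q\le i<qh$. These have the stated rank, which is the largest possible and is therefore generic. The last claim follows from (b) applied with a large $h$. ∎

## Appendix B Proof of Theorem 2

If $a\in V_{n_a}$ or $b\in V_{n_b}$, one residual is zero. If a date $n\in[n_a,n_b]$ is saturated, then $S$ determines $\mathbf s[n]$, given which the past and future are independent. The statement holds in each case.

Now suppose that none of the three conditions holds. Discard redundant members of $S$, so that its row vectors are independent at each date. Since $q(h-1)\ge p$, Lemma 1 shows that $\operatorname{Cov}(S,S)$ is generically nonsingular. The conditional covariance is then

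$$\operatorname{Cov}(a,b\mid S)=\frac{f(\theta)}{\det\operatorname{Cov}(S,S)},\qquad f(\theta)=\det\operatorname{Cov}(Sa,Sb).$$

As $f$ is rational, it suffices to find one $\theta$ with $f(\theta)\ne0$. In this appendix, "state" means endogenous state.

### B.1 Reduction to Canonical Statements

Call a statement *canonical* if both of the following hold:

- At each date $n$, $S$ consists of $x_1,\dots,x_{\kappa_n}$ and some of the $z_l$, where $0\le\kappa_n\le p$.
- Each of $a$ and $b$ is either some $z_l[n]\notin S$ or the next state $x_{\kappa_n+1}[n]$.

The *pivots* of a space of row vectors are the positions at which its nonzero members have their first nonzero entry. Their number is the dimension of the space, and enlarging the space preserves them. By row echelon form, the pivot columns give a nonzero maximal minor of any basis matrix. Every other nonzero maximal minor has a strictly larger sum of column indices.

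Consider the finitely many spaces $V_n$, $\operatorname{span}(V_{n_a},a)$ and $\operatorname{span}(V_{n_b},b)$. Multiply each on the right by $\operatorname{diag}(M,I_q)$, where $M$ is a generic invertible $p\times p$ matrix. In each resulting space, the pivots among the first $p$ positions form an initial segment. This segment is nonempty unless the space lies in the span of $Z$. Replacing each space by its pivot coordinates thus gives a canonical statement. Let $f^0$ be its determinant.

For $\delta>0$, the process

$$\operatorname{diag}(M,I_q)\operatorname{diag}(\delta,\delta^2,\dots,\delta^m)\,\mathbf s_t$$

again has the form (1), with some parameter $\theta_\delta$. By the Cauchy–Binet formula, $f(\theta_\delta)$ is a polynomial in $\delta$. The lowest possible power arises only from choosing the pivots at every date on both sides. Its coefficient is a nonzero constant times $f^0(\theta)$. It therefore suffices to prove $f^0\not\equiv0$.

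The canonical statement has the same saturated dates, and it contains a state dated $n_b$ or later. If its $a$ and $b$ coincide, Lemma 1(b) finishes the proof. Otherwise, if they share a date and $a$ is a state, exchange them. We may now assume that the statement is canonical, that $a\ne b$, and that

$$\begin{gathered}a\text{ is a slot if }n_a=n_b,\\ b\text{ is a state, or }\kappa_n\ge1\text{ for some }n\ge n_b.\end{gathered} \tag{5}$$

### B.2 A Family of Nonzero Minors

For integers $i_1<\dots<i_\ell$ and $j_1<\dots<j_\ell$,

$$\det[g_{i_s-j_{s'}}]_{s,s'}\neq0\iff j_s\le i_s\ \ (s\le\ell)\ \text{ and }\ j_{s+p}\ge i_s+p\ \ (s\le\ell-p). \tag{6}$$

To see this, note that $g_d$ is the complete symmetric polynomial of degree $d$ evaluated at $p$ ones. Put $\lambda_s=i_{\ell+1-s}+s+c$ and $\mu_s=j_{\ell+1-s}+s+c$ for a large integer $c$. If some $j_s>i_s$, a zero block makes the determinant vanish. Otherwise the Jacobi–Trudi identity (Stanley, 1999, Theorem 7.16.1) says that it counts the semistandard tableaux of skew shape $\lambda/\mu$ with entries at most $p$. Such a tableau exists exactly when no column has more than $p$ cells. This is the condition $\lambda_{s+p}\le\mu_s$, which gives (6).

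Put $J_n=qt_n$, and let *window* $n$ be the set of positions $J_{n-1}<j\le J_n$. It has at least $qh\ge m$ positions. Its last $q$ slots are observed. Since $h\ge2$, its first $q$ slots are not. In the test model, $x_i[n]=\xi_{J_n-i+1}$.

**Lemma 2.** *Let the rows $i_s$ be the last $\pi_n\le p$ positions of each window $n$, finitely many in total, and take equally many columns. Let $\Delta_n$ be the number of columns up to $J_n$ minus the number of rows up to $J_n$. Suppose that for each $n$ one of the following holds:*

- *$\Delta_n=0$;*
- *$\Delta_n=1$, $\pi_n<p$, and $J_n+1$ is not a column.*

*Then the determinant in (6) is nonzero.*

*Proof.* Let $\Pi_n$ count the rows up to $J_n$. A row $s$ in window $n$ has $i_s=J_n-(\Pi_n-s)$. Since $\Delta_n\ge0$, we have $j_{\Pi_n}\le J_n$, and so $j_s\le i_s$.

The first column beyond $J_n$ has index $\Pi_n+1+\Delta_n$ and position at least $J_n+1+\Delta_n$. Moreover,

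$$s+p\ge\Pi_n-\pi_n+1+p\ge\Pi_n+1+\Delta_n.$$

Hence $j_{s+p}\ge J_n+s+p-\Pi_n=i_s+p$ whenever $s+p\le\ell$. ∎

### B.3 White Noise

**Lemma 3.** *Take the test model with $E=0$ and $\Sigma=I$, and a canonical $S$. Let $\alpha\ne\beta$ be variables outside $S$, in windows $n'\le n''$, such that:*

- *$\alpha$ is any slot or the next state, and is a slot if $n'=n''$;*
- *$\beta$ is an observed slot or the next state;*
- *no date in $[n',n'']$ is saturated, and $\kappa_n<p$ for $n'\le n<n''$;*
- *if $\beta$ is a slot, then $\kappa_n\ge1$ for some $n\ge n''$.*

*Then $\operatorname{Cov}(\alpha,\beta\mid S)\ne0$ for all small $\tau>0$.*

*Proof.* A variable $v$ at position $i$ can be written as $\sum_j\tau^{i-j}\Psi_{vj}e_j$. Here $\Psi_{vj}=g_{i-j}$ for a state and $\Psi_{vj}=\mathbf 1\{i=j\}$ for a slot. The slots are orthonormal, so Cauchy–Binet gives

$$\det\operatorname{Cov}(S\alpha,S\beta)=\sum_T\tau^{\,c-2\sum_{j\in T}j}\ \det\Psi_{S\alpha,T}\ \det\Psi_{S\beta,T}. \tag{7}$$

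Here $c$ is a constant, and $T$ ranges over sets of $|S|+1$ positions no later than the last position in $S\cup\{\alpha,\beta\}$. The minors grow polynomially, so the series converges, and each power of $\tau$ comes from finitely many $T$. Call $T$ *feasible* if both minors are nonzero. I show that exactly one feasible set has the largest sum. The lowest power of $\tau$ in (7) then has a nonzero coefficient.

*Uniqueness.* Let $N_T(j)$ count the elements of $T$ up to $j$. The minor $\det\Psi_{S\alpha,T}$ is nonzero exactly when $T$ contains the slots of $S\alpha$ and its remaining elements satisfy (6) with the state rows of $S\alpha$. The same holds for $\beta$. Feasibility thus requires $T$ to contain certain positions, and $N_T$ to obey certain fixed upper and lower bounds.

For feasible $T$ and $T'$, the function $\min(N_T,N_{T'})$ has increments in $\{0,1\}$, so it is the counting function of a set of the same size. That set contains $T\cap T'$ and obeys the same bounds, so it is feasible. Lowering a counting function anywhere, while raising it nowhere, strictly raises the sum of the set. If $T$ and $T'$ both have the largest sum, it follows that $N_T=N_{T'}$.

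*Existence.* Call a slot *free* if it is not in $S$. Every window has at least $p$ free slots, and window $n$ has at least $\kappa_n+1$ if date $n$ is unsaturated. If $\beta$ is a state, let $\nu=n''$. Otherwise let $\nu$ be the first date $n\ge n''$ with $\kappa_n\ge1$. Choose a set $T_0$ of free slots as follows.

1. Take $\kappa_{n'}+1$ slots from window $n'$ and $\kappa_n$ from every other window.
2. Include $\alpha$ among these if it is a slot. Include $\beta$ among them if it is a slot and $\nu=n''$.
3. If $\nu>n''$, take one slot fewer from window $\nu$ and add $\beta$.
4. Avoid the first slot of every window $n$ with $n'<n\le\nu$.

Rule 4 can be met. Windows in $(n',n'']$ have a spare free slot, and $\beta$ is not a first slot. Windows strictly between $n''$ and $\nu$ contribute nothing. A window $\nu>n''$ contributes at most $p-1$ slots.

Let $T$ consist of $T_0$ and the slots in $S$. Expanding along the slot rows reduces both minors to the form in Lemma 2.

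- For $S\alpha$ the columns are $T_0\setminus\{\alpha\}$. Then $\Delta_n=1$ for $n''\le n<\nu$, and $\Delta_n=0$ otherwise. There are no state rows at dates $n''\le n<\nu$.
- For $S\beta$ the columns are $T_0\setminus\{\beta\}$. Then $\Delta_n=1$ for $n'\le n<\nu$, and $\Delta_n=0$ otherwise. There are $\kappa_n<p$ state rows at dates $n'\le n<\nu$.

Together with Rule 4, these are the hypotheses of Lemma 2. So $T$ is feasible. ∎

### B.4 Persistence

Return to the canonical statement satisfying (5), and keep $C$ and $D$ from the test model. Identify each variable with its vector of slot coefficients in $\ell^2(\mathbb Z)$. These coefficients do not depend on $E$ or $\Sigma$. Let $P$ be the orthogonal projection onto the complement of $\operatorname{span}S$. Then $\langle\alpha,P\beta\rangle$ is the conditional covariance under white noise.

Set $\sigma_l^2=1+\rho_l^2$ and $\eta_l=\rho_l/(1+\rho_l^2)$. The covariance operator of the slots is then $(I-W)^{-1}$, where

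$$Wz_{l,t}=\eta_l(z_{l,t-1}+z_{l,t+1}).$$

The conditional covariance operator given $S$ is the inverse of $P(I-W)P$ on the range of $P$. Since $\|W\|<1$,

$$\operatorname{Cov}(a,b\mid S)=\sum_{j\ge0}\langle a,P(WP)^jb\rangle. \tag{8}$$

The $j$-th term is homogeneous of degree $j$ in $\eta$.

Let $c_1<\dots<c_r$ be the dates in $[n_a,n_b)$ with $\kappa_n=p$. If $r=0$, Lemma 3 shows that the constant term of (8) is nonzero for small $\tau$.

Suppose $r\ge1$. Cut the slots after each position $J_{c_i}$, giving blocks $0,\dots,r$. All of $\mathbf x[c_i]$ is in $S$. Subtracting a combination of $\mathbf x[c_i]$ from a later state leaves only slots after that cut. Hence $\operatorname{span}S$ is a direct sum of subspaces supported on single blocks, and $P$ preserves blocks. For the same reason, $Pa$ lies in block $0$ and $Pb$ lies in block $r$.

The operator $W$ connects different blocks only through the pairs

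$$\beta_{i,l}=z_{l,\,t_{c_i}},\qquad \alpha_{i,l}=z_{l,\,t_{c_i}+1}.$$

In the term of degree $r$, every factor $W$ must therefore cross one cut. That term equals

$$\sum_{l_1,\dots,l_r}\eta_{l_1}\cdots\eta_{l_r}\,\langle a,P\beta_{1,l_1}\rangle\langle\alpha_{1,l_1},P\beta_{2,l_2}\rangle\cdots\langle\alpha_{r,l_r},Pb\rangle. \tag{9}$$

A summand vanishes if some $\beta_{i,l_i}\in S$. Date $c_i$ is unsaturated, so there is a least index $l_i^*$ with $\beta_{i,l_i^*}\notin S$. Every other nonzero summand has a strictly larger sum of indices. The monomial $\prod_i\eta_{l_i^*}$ thus comes from one summand alone.

Each inner product in that summand is nonzero for small $\tau$. If $a=\beta_{1,l_1^*}$, the first is positive by Lemma 1(b). All other factors satisfy the hypotheses of Lemma 3:

- The slots $\alpha_{i,l}$ are unobserved, and so are not in $S$.
- If $n_a=c_1$, then $a$ is a slot, because all states at that date are in $S$.
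- The dates involved are unsaturated, and no cut date lies in the range $n'\le n<n''$ of any factor.
- The last hypothesis holds for $\beta_{i,l}$ because $\kappa_{c_i}=p$, and for $b$ by (5).

In both cases, for a fixed small $\tau$, (8) is a nonzero power series in $\eta$. It is therefore nonzero at some small $\eta$ with positive entries. This gives a parameter satisfying Assumption 1 with $f^0\neq0$, and proves Theorem 2. ∎

## Appendix C Proofs of Theorem 1 and Its Corollaries

**Part (i).** An exogenous state $v$ satisfies $(v[1],v'[0]\mid v[0])$ for every observable $v'$. For any observable, this property says that $\mathbb E(v[1]\mid\mathbf s[0])=\mu v[0]$ for some $\mu$.

Let $v=u^\top\mathbf x+\tilde u^\top\mathbf z$ lie outside $Z$, so that $u\ne0$, and let $\operatorname{Var}(\mathbf s_t)$ be nonsingular. Comparing the coefficients of $\mathbf x[0]$ and $z_1[0]$ by means of (4) gives

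$$u^\top C^h=\mu u^\top,\qquad u^\top\Big(\sum_{j=0}^{h-1}\rho_1^{h-j}C^j\Big)d_1=\tilde u_1(\mu-\rho_1^h),$$

where $d_1$ is the first column of $D$. The first equation fixes $\mu$ given $C$. For almost every $(C,E)$ the matrix in parentheses is invertible, so the second confines $d_1$ to a hyperplane. The property thus generically characterises $Z$.

Statements with $a=b$ reveal the dimension spanned by any set of observables. They therefore determine $m$, $p$, admissibility and equivalence.

**Part (ii).** For admissible $X'$, write $\mathbf x'=Q(\mathbf x+R\mathbf z)$ with $Q$ invertible. Then $X'$ is equivalent to $X$ exactly when $R=0$. Assume that $\operatorname{Var}(\mathbf s_t)$ is nonsingular, so that $\operatorname{span}\mathbf w[0]$ is the direct sum of the spans of $\mathbf x'[0]$ and $\mathbf z[0]$. Condition (3) then says that

$$\operatorname{span}\mathbf w[0]\cap\operatorname{span}\mathbf w[1]\subseteq\operatorname{span}\mathbf x'[0].$$

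A combination $v^\top\mathbf x$ lies in $\operatorname{span}\mathbf x'$ exactly when $v^\top R=0$. By Lemma 1(a), (3) is equivalent to

$$\operatorname{rank}[K,\ C^hR]=\operatorname{rank}K.$$

This holds if $R=0$. If $R\neq0$, start from parameters with $\operatorname{rank}K=q(h-1)<p$. Replace $(C,D)$ by $(MCM^{-1},MD)$, which turns the matrix on the left into $M[K,\ C^hM^{-1}R]$. Choose $M$ so that a column of $C^hM^{-1}R$ lies outside the range of $K$. The rank on the left now exceeds $q(h-1)$ at one parameter value, and hence at almost all of them.

Finally, (3) says that no $z_l[0]$ is determined by $\mathbf x'[0]$, $\mathbf w[1]$ and the rest of $\mathbf z[0]$. It can therefore be read from $I(X)$.

**Part (iii).** Statements with $a\in S$ or $b\in S$ always hold. Statements involving only $Z$ do not depend on $X$. In any other statement, let $n^*$ be the last date at which a variable outside $Z$ appears.

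Suppose $a=z_l[n]$ with $n>n^*$. Regress it on $a'=z_l[n^*]$ and the members of $S$ in series $l$ dated after $n^*$. This gives

$$a=c_aa'+\zeta_a\pmod{\operatorname{span}S}.$$

The residual $\zeta_a$ is a combination of shocks to series $l$ after date $n^*$. It is orthogonal to $S$, to all variables dated $n^*$ or earlier, and to the other exogenous series. If $a$ is dated $n^*$ or earlier, put $a'=a$, $c_a=1$ and $\zeta_a=0$. Treat $b$ in the same way. Then

$$\operatorname{Cov}(a,b\mid S)=c_ac_b\operatorname{Cov}(a',b'\mid S)+\operatorname{Cov}(\zeta_a,\zeta_b). \tag{10}$$

Two standard properties of a Gaussian AR(1) process with positive coefficient now apply.

- For $a$ dated after $n^*$, $c_a=0$ if a member of $S$ in the same series lies strictly between $a'$ and $a$. Otherwise $c_a>0$.
- $\operatorname{Cov}(\zeta_a,\zeta_b)>0$ if $a$ and $b$ are in the same series, are both dated after $n^*$, and have no member of $S$ in that series between them. Otherwise it is zero.

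When the second term of (10) is positive, $a'=b'$, so the first is nonnegative. Thus (10) vanishes exactly when both terms do. Theorem 2 applies to $(a',b'\mid S)$, because this statement contains a variable outside $Z$ dated $n^*$. None of the resulting conditions depends on $X$. ∎

**Corollary 1.** By part (iii), the input of the procedure is almost surely the same for every $X$. Its output is therefore independent of $X$. ∎

**Corollary 2.** Let $y=u^\top\mathbf x+\tilde u^\top\mathbf z$ be a control. If (T1) holds for $y$ and every $x_i$, then $\operatorname{Var}(u^\top\mathbf x[1]\mid\mathbf x[0],\mathbf z[1])=0$. For $h\ge2$, (4) then forces $u^\top CD=0$, which holds only on a null set.

For the second claim, let $Z'$ be the candidate's exogenous set and apply Theorem 2.

*Case 1: $Z'\subseteq Z$.* (T1) fails for the pair $x_1,y$.

*Case 2: $Z'$ is a single variable outside $Z$.* Since $m\ge3$, two observables lie outside its span. (T1) fails for them.

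*Case 3: $Z'$ has at least two members, one of them outside $Z$.* (T2) fails for that member and any other. ∎

## Appendix D Proofs of the Propositions

**Proposition 1.** In the coordinates $\mathbf s=(\mathbf x,\mathbf z)$, both models are first-order autoregressions driven by the shocks to $\mathbf z$. Let $F$ and $F'$ be their transition matrices. The eigenvalues of $F$ are those of $C$ and $E$.

The two covariance matrices give $F'^h=F^h$. They also give the same $\rho_l$, since these are positive. The matrices $F$ and $F'$ both commute with $F^h$, which has distinct eigenvalues, so they share its left eigenvectors.

Let $u_t$ be the possibly complex combination of $\mathbf s_t$ given by one such eigenvector. In the first model, $u_t=\lambda u_{t-1}+\sum_l\phi_l\epsilon_{l,t}$. Stationarity gives

$$\mathbb E\,u_tz_{l,t}=\frac{\phi_l\sigma_l^2}{1-\lambda\rho_l},\qquad \mathbb E|u_t|^2=\frac{\sum_l|\phi_l|^2\sigma_l^2}{1-|\lambda|^2}.$$

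Let $r_l$ be the modulus of the correlation between $u_t$ and $z_{l,t}$. Eliminating $\phi_l$ gives

$$1-|\lambda|^2=\sum_lr_l^2\,\frac{1-2\rho_l\operatorname{Re}\lambda+\rho_l^2|\lambda|^2}{1-\rho_l^2}. \tag{11}$$

The corresponding eigenvalue $\lambda'$ of $F'$ also satisfies (11), and $|\lambda'|=|\lambda|$. Some $r_l$ is nonzero because the left side is positive. So the coefficient of $\operatorname{Re}\lambda$ is strictly negative, and $\lambda'\in\{\lambda,\bar\lambda\}$. If $\lambda'=\bar\lambda\ne\lambda$, then $\lambda^h=\bar\lambda^h$ is a repeated eigenvalue of $F^h$, a contradiction.

Hence $F'=F$, and the two models have the same law over all periods. By Lemma 1(a) with $h=1$, both $\mathbf x_t$ and $\mathbf x'_t$ span $\operatorname{span}\mathbf w_t\cap\operatorname{span}\mathbf w_{t+1}$. ∎

**Proposition 2.** Let $\Lambda=\operatorname{Cov}(\mathbf x'_t,\mathbf z_t)$ in the given model. For almost every $\theta$, $\operatorname{Var}(\mathbf s_t)$ is nonsingular and $\Lambda\ne0$. The latter holds because $\operatorname{Cov}(\mathbf x_t,z_{l,t})=(I-\rho_lC)^{-1}d_l\operatorname{Var}(z_{l,t})$, so that only one value of $D$ makes $\Lambda$ vanish.

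Change coordinates so that $\operatorname{Var}(\mathbf x'_t)=I$ and $\operatorname{Var}(\mathbf z_t)=I$. The matrices $M_1=I-\Lambda\Lambda^\top$ and $M_2=I-\Lambda E^2\Lambda^\top$ are positive definite. Let $U$ cyclically permute an orthonormal basis whose first vector is proportional to a nonzero column of $\Lambda$. Keep the process $\mathbf z$ and the identities, and define the second model by

$$C'=M_1^{1/2}UM_2^{-1/2},\qquad D'=\Lambda-C'\Lambda E.$$

Then $C'$ is invertible and $C'M_2C'^\top=M_1$. Suppose $v^*C'=\lambda v^*$ with $|\lambda|\ge1$. Since $M_2-M_1=\Lambda(I-E^2)\Lambda^\top$, this forces $v^*\Lambda=0$, and then $v^*U=\lambda v^*$. So $v$ is orthogonal to the whole basis, and $v=0$. Thus $C'$ has spectral radius below one.

The new state equation is

$$\mathbf x'_t=C'(\mathbf x'_{t-1}-\Lambda E\mathbf z_t)+\Lambda\mathbf z_t.$$

If period $t-1$ has the original covariance matrix, the bracket is uncorrelated with $\mathbf z_t$ and has variance $M_2$. Period $t$ then has the original covariance matrix too. The two models therefore have the same stationary distribution.

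Normalise its covariance to $I_m$. Across a gap $g\ge h$, the transition laws are $N(F^g\mathbf s,\ I-F^gF^{g\top})$ and the same expression with $F'$. For large $h$, their expected Kullback–Leibler divergence is

$$O\big(\|F^g\|^2+\|F'^g\|^2\big)=O(\gamma^{-h})$$

for some $\gamma>1$. By the chain rule, the divergence for a sample is at most the number of dates times this quantity. A test with both errors at most $1/3$ needs total variation distance at least $1/3$. By Pinsker's inequality it needs divergence at least $2/9$, which gives the bound. ∎
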